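# The quotient ensemble with fractional degrees of freedom, and a sharp positivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar obtained the matrix density and the biorthogonal eigenvalue density of the quotient $A(\mathbb 1+bB)^{-1}$ of independent $n\times n$ complex Wishart matrices with $n_A,n_B\ge n$ degrees of freedom. We find all real $n_A$, $n_B\ge0$ and $b>0$ for which these formulas, continued analytically, are probability densities. The condition $n_A>n-1$ is necessary, but $n_B$ may leave the Gindikin set. For non-integer $n_B<n-1$ the matrix $B$ does not exist, yet the quotient ensemble exists exactly when $b$ is at most the first positive zero of a finite family of explicit Wronskians. We evaluate this threshold for fixed $n_B$ when $n\to\infty$ and $n_A/n$ has a finite limit. For $n_A=n$, all real $n_B\ge0$ are allowed at once if and only if $b\le b_c$, where $nb_c\to1/(2\epsilon_L)=0.7544\ldots$ and $\epsilon_L$ is the Laplace limit of Kepler's equation.

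## I. Introduction

The degrees of freedom of a Wishart matrix originally counted samples, but the Laplace transform $\det(\mathbb 1+K)^{-\nu}$ makes sense for every real $\nu$. Gindikin [1,2] showed that, for complex $n\times n$ matrices, it belongs to a probability measure exactly when $\nu$ lies in
$$\mathcal G_n=\{0,1,\dots,n-2\}\cup[n-1,\infty).$$
This restriction has proved robust. It persists for noncentral Wishart matrices, where a rank condition joins it [3,4], and it reappears for inverse powers of other polynomials [5].

Wishart matrices also serve as constituents of composite ensembles [6,7]. Motivated by multiantenna relays, Kumar [6] solved the quotient model $aA(\mathbb 1+bB)^{-1}$ for $n_A,n_B\ge n$. He expressed its matrix density through Tricomi's function and showed that its eigenvalues form a biorthogonal ensemble. The derivation extends at once to real $n_A,n_B>n-1$. In the limit $a=b\to\infty$ this range cannot be enlarged, since the limiting beta density ceases to be integrable. We know of no earlier positivity result for the quotient with $n_B\notin\mathcal G_n$.

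In the present work we determine how far Kumar's formulas extend when $n_B\ge0$. Theorem 1 constructs quotient ensembles whose denominator does not exist as a random matrix, and finds the exact value of $b$ at which they stop existing. Theorem 2 evaluates this value for large $n$, with $n_A$ proportional to $n$ and $n_B$ fixed. It also evaluates the infimum over all $n_B\ge0$. Both are of order $1/n$, the scale on which $\mathbb 1$ and $bB$ are comparable.

The determinants that control the threshold are familiar. They are Painlevé V tau functions [8], and for admissible $n_B$ they generate the moments of the mutual information of a multiantenna channel [9]. Zeros of related Laguerre Wronskians and Hankel determinants are studied in [10]. Laguerre polynomials with large negative parameter, which involve similar loop contours, are treated in [11]. Our tools are Pólya's criterion for Chebyshev systems [12] and the Riemann–Hilbert method [13,14], with a rational correction in the manner of Bertola and Lee [15].

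Section II defines Wishart averages for arbitrary degrees of freedom. Section III treats finite $n$, Sec. IV treats large $n$, and Sec. V concludes. Two proofs are given in the Appendices.

## II. Wishart averages with arbitrary degrees of freedom

Throughout, $n\ge2$, and we abbreviate $\alpha=n_A$ and $\nu=n_B$. We write $\Delta_k(z)=\prod_{i<j}(z_j-z_i)$ and $\Gamma_k(\nu)=\pi^{k(k-1)/2}\prod_{j=0}^{k-1}\Gamma(\nu-j)$. For $k\times k$ Hermitian matrices and $\nu>k-1$, let
$$\langle\varphi\rangle_\nu=\frac1{\Gamma_k(\nu)}\int_{B>0}d[B]\,\varphi(B)\,e^{-\operatorname{tr}B}\det B^{\nu-k}.$$
The measure $\det B^{\nu-k}d[B]/\Gamma_k(\nu)$ continues to an entire family of tempered distributions supported on $B\ge0$ [2, Ch. VII]. For $\nu\in\mathcal G_k$ the continued average is a true expectation. We set
$$F_k(T)=\langle\det(\mathbb 1+TB)^\alpha\rangle_\nu\quad(T\ge0),\qquad \tau_k(t)=F_k(t\mathbb 1_k).\tag{1}$$

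For $0\le T\le b\mathbb 1$, cut off $e^{-\operatorname{tr}B}\det(\mathbb 1+TB)^\alpha$ smoothly within $B>-\mathbb 1/(2b)$, without changing it near the cone. The result is a Schwartz function depending continuously on $T$. Hence $F_k$ is entire in $\nu$ and jointly continuous in $(\nu,T)$, and identities proved for large $\nu$ can be continued. In particular, since a corner of a Wishart matrix is Wishart,
$$F_n(T\oplus0_{n-k})=F_k(T),\qquad F_k(0)=1.\tag{2}$$

Let $Z>0$ have eigenvalues $z_l$. The Harish-Chandra–Itzykson–Zuber and Andréief formulas, used as in [6, App. B], give
$$F_k(Z^{-1})=\det Z^{\nu}\,\frac{\det[f_j(z_l)]_{j,l=1}^k}{\Delta_k(z)},\tag{3}$$
where
$$f_j(z)=\int_0^\infty\frac{y^{\nu-j}(1+y)^\alpha e^{-zy}}{\Gamma(\nu-j+1)}\,dy=U(\nu-j+1,\alpha+\nu-j+2;z).\tag{4}$$
The constant in (3) is fixed by taking $\alpha=0$. For non-integer $\nu$, integrals that diverge at $0$ are understood by continuation. Equivalently, they are normalized loop integrals around $[0,\infty)$.

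Let $W_k$ be the Wronskian of $f_1,\dots,f_k$. Merging the $z_l$ in (3) gives
$$\tau_k(1/z)=\frac{z^{k\nu}\,W_k(z)}{\prod_{j=0}^{k-1}j!}.\tag{5}$$
For non-integer $\nu$ this can be written as
$$\tau_k(t)=\frac{\det[m_{\nu+i-j}(t)]_{i,j=0}^{k-1}}{\prod_{j=0}^{k-1}(-1)^jj!\,\Gamma(\nu-j)},\qquad m_s(t)=\int_0^\infty y^{s-1}(1+ty)^\alpha e^{-y}\,dy.\tag{6}$$
Since $\tau_k(0)=1$, the denominator equals $\det[\Gamma(\nu+i-j)]$.

## III. Ratio involving two Wisharts

### A. Matrix model and probability density

The parameter $a$ only sets the scale, so we take $a=1$. We use the Hermitian form of the quotient, which has the same eigenvalues:
$$H=(\mathbb 1+bB)^{-1/2}A\,(\mathbb 1+bB)^{-1/2}.$$
For $\alpha,\nu>n-1$, conditioning on $B$ gives the density
$$\frac{e^{-\operatorname{tr}H}\det H^{\alpha-n}}{\Gamma_n(\alpha)}\,\big\langle\det(\mathbb 1+bB)^\alpha e^{-b\operatorname{tr}HB}\big\rangle_\nu$$
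on $H>0$. Absorbing the last exponential into the Wishart weight, we obtain
$$\mathcal P(H)=\frac{e^{-\operatorname{tr}H}\det H^{\alpha-n}}{\Gamma_n(\alpha)\det(\mathbb 1+bH)^{\nu}}\,F_n(T),\qquad T=(b^{-1}\mathbb 1+H)^{-1}.\tag{7}$$
This is Kumar's density with its normalization, and it is defined for all $\alpha$ and $\nu$.

As $H$ varies, $T$ ranges over $0<T<b\mathbb 1$. On this set $F_n$ is bounded, locally uniformly in $\nu$. So for $\alpha>n-1$ the integral of (7) is entire in $\nu$, and therefore always equals one. Only the sign of (7) is in question.

### B. Eigenvalue statistics

By (3), the eigenvalue density belonging to (7) is
$$P(\{\lambda\})=\frac{b^{-n\nu}\,\Delta_n(\lambda)}{\prod_{j=1}^n j!\,\Gamma(\alpha-j+1)}\prod_{l=1}^n\lambda_l^{\alpha-n}e^{-\lambda_l}\,\det[f_j(b^{-1}+\lambda_l)]_{j,l=1}^n.\tag{8}$$
For $\alpha>n-1$ define
$$b_*(\nu)=\inf\{t>0:\ \tau_1(t)\cdots\tau_n(t)=0\},\qquad b_c=\inf_{\nu\ge0}b_*(\nu).$$

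**Theorem 1.** *Let $\alpha\in\mathbb R$, $\nu\ge0$ and $b>0$. Equations (7) and (8) are probability densities if and only if $\alpha>n-1$ and $b\le b_*(\nu)$. Moreover, for $\alpha>n-1$:*

*(a) $b_*(\nu)=\infty$ if $\nu\in\mathcal G_n$, and $0<b_*(\nu)<\infty$ otherwise;*

*(b) $b_*(\nu+1)\ge b_*(\nu)$, and $b_c=\inf_{0<\nu<1}b_*(\nu)>0$.*

*Proof.* Since $\nu\in\mathcal G_1$, we have $\tau_1>0$. By (2), $F_n$ is positive near $\operatorname{diag}(b,0,\dots,0)$. If $\alpha\le n-1$, then either $1/\Gamma_n(\alpha)=0$, or (8) fails to be integrable where one eigenvalue tends to zero and the others are large. From now on $\alpha>n-1$.

For $\nu\in\mathcal G_n$, the average (1) is the expectation of a positive quantity, so (7) is positive and $b_*=\infty$. Suppose therefore that $\nu$ is a non-integer in $(0,n-1)$.

*The threshold is positive and finite.* Positivity follows from $\tau_k(0)=1$. For $s+\alpha>0$, the behavior of $U$ at small argument gives $t^{-\alpha}m_s(t)\to\Gamma(s+\alpha)$ as $t\to\infty$. Take $k=\lfloor\nu\rfloor+2\le n$. By (6),
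$$t^{-k\alpha}\tau_k(t)\to\prod_{j=0}^{k-1}\frac{\Gamma(\alpha+\nu-j)}{\Gamma(\nu-j)}.$$
Only the last denominator is negative. Hence the limit is negative and $\tau_k$ has a positive zero.

*Sufficiency.* Pólya's criterion [12] states that if $W_1,\dots,W_n$ are positive on an interval $I$, then $\det[f_j(z_l)]/\Delta_n(z)$ is positive on $I^n$, coincident points included. By (5) it applies to $I=(1/b_*,\infty)$. Thus $F_n(T)>0$ for $0<T<b_*\mathbb 1$, and (7) is positive for $b\le b_*$.

*Necessity.* Let $k$ be the least index with $\tau_k(b_*)=0$. Appendix A shows that this zero is simple. Hence
$$F_n(t\mathbb 1_k\oplus0)=\tau_k(t)<0$$
for $t$ slightly above $b_*$. If $b>b_*$, continuity shows that (7) and (8) are negative on open sets.

*Monotonicity.* Let $\xi$ be a standard complex Gaussian vector. For large $\nu$, adding $\xi\xi^\dagger$ to $B$ raises $\nu$ by one. Displaying the dependence on $\nu$, we get
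$$F_n^{(\nu+1)}(T)=\mathbb E\Big[(1+\xi^\dagger T\xi)^\alpha\,F_n^{(\nu)}\big((T^{-1}+\xi\xi^\dagger)^{-1}\big)\Big].$$
Because $0<(T^{-1}+\xi\xi^\dagger)^{-1}\le T$, both sides are entire in $\nu$, so the identity holds for all $\nu$. It shows that $F_n^{(\nu+1)}>0$ on $0<T<b_*(\nu)\mathbb 1$, whence $b_*(\nu+1)\ge b_*(\nu)$. Finally, $\tau_k(t)\to1$ as $t\to0$, uniformly for $\nu\in[0,1]$. This gives $b_c>0$. ∎

Throughout the range of Theorem 1, Eq. (8) is a biorthogonal ensemble. The determinantal formula of [6] for the $r$-point correlation functions therefore holds there as well.

As an example, take $n=\alpha=2$ and $\nu=\frac12$. Then
$$\tau_2(t)=1+2t+\tfrac32t^2-\tfrac32t^3-\tfrac3{16}t^4.$$
No $2\times2$ complex Wishart matrix has half a degree of freedom, but the quotient ensemble exists exactly for $b\le b_*\approx1.679$.

## IV. The threshold in large dimension

### A. Critical curve and result

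For $u,v>0$ put
$$\phi(s)=\log s+\frac uv\log(1+vs)-s.$$
Its critical points solve $vs^2+(1-u-v)s-1=0$ and satisfy $-1/v<s_-<0<s_+$. They maximize $\operatorname{Re}\phi$ on $(-1/v,0)$ and on $(0,\infty)$, respectively. Define
$$\Phi(u,v)=\phi(s_+)-\operatorname{Re}\phi(s_-),\qquad \ell=s_+-s_-,\qquad \omega_\pm=\sqrt{-\phi''(s_\pm)}.$$
Differentiating the critical values in the variable $vs$ gives
$$(u\partial_u+v\partial_v)\Phi=\ell>0,\qquad \partial_v(v\Phi)=\log\frac{s_+}{|s_-|}.\tag{9}$$
The last expression has the sign of $u+v-1$.

On the line $u+v=1$ we have $s_\pm=\pm v^{-1/2}$, and
$$\Phi=\frac2v\big[(1-v)\operatorname{artanh}\sqrt v-\sqrt v\big]<0.$$
For $u=1$ we have $\operatorname{Re}\phi(-s)<\phi(s)$ on $(0,1/v)$, so $\Phi>0$. By (9), for each $c\ge1$ there is therefore a unique $\theta=\theta(c)$ with
$$\Phi(c\theta,\theta)=0,\qquad\text{and}\qquad \frac1{1+c}<\theta<\frac1c.\tag{10}$$
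We write $\varrho$ for the value of $s_+/|s_-|$ at $(c\theta,\theta)$. By (10), $\varrho>1$.

We also have
$$\Phi(u,v)<0\quad\text{if }0<cv\le u\le c\theta\text{ and }(u,v)\ne(c\theta,\theta).\tag{11}$$
For $u+v\le1$ this follows from the first identity in (9). For $u+v>1$, increase $v$ to $u/c$ using the second identity, and then use the first.

Finally, with $u=\alpha t$ and $v=kt$, set
$$x_k(t)=\frac{(-1)^k\,e^{k\Phi(u,v)}}{\Gamma(-\nu)\,k^{\nu+1}\,\omega_+\omega_-\ell^2}\left(\frac{|s_-|}{s_+\omega_+^2\ell^2}\right)^{\nu}.\tag{12}$$

**Theorem 2.** *Let $n\to\infty$ with $\alpha>n-1$ and $\alpha/n\to c\in[1,\infty)$.*

*(a) $nb_c\to\theta(c)$.*

*(b) For each fixed non-integer $\nu>0$, $nb_*(\nu)\to\theta(c)$. More precisely, $x_n(b_*)\to-1$ along those $n$ with $(-1)^n\Gamma(-\nu)<0$, and $x_n(b_*)\to\varrho$ along the others.*

If $\alpha=cn$, part (b) and (9) determine $b_*$ up to $o(n^{-2})$. In particular,
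$$b_*(\nu)=\frac{\theta}{n}\left[1+\frac{(\nu+1)\log n+O(1)}{\ell\,n}\right],$$
with $\ell$ evaluated at $(c\theta,\theta)$.

For $c=1$, put $\epsilon=1/(2\theta)$. Then $s_\pm=1-\epsilon\pm\sqrt{1+\epsilon^2}$, and (10) becomes
$$\epsilon\,e^{\sqrt{1+\epsilon^2}}=1+\sqrt{1+\epsilon^2}.$$
This equation defines the Laplace limit $\epsilon_L=0.66274\ldots$, so $\theta(1)=0.7544\ldots$.

### B. Derivation

The following asymptotic statement is proved in Appendix B.

**Proposition 3.** *Consider a sequence of parameters with $k\to\infty$, $\alpha,t>0$, and $\nu>0$ non-integer and bounded. Suppose that $(u,v)=(\alpha t,kt)\to(u_0,v_0)$, where $0\le v_0\le u_0<1$.*

*(i) If $v_0=0$ or $\Phi(u_0,v_0)<0$, then eventually $\tau_k(t)\neq0$.*

*(ii) Suppose that $v_0>0$, $\Phi(u_0,v_0)=0$, $\nu$ is fixed, and $x_k(t)\to x\in\mathbb R\setminus\{-1\}$. Then eventually $\tau_k(t)\ne0$, and*
$$\frac{\tau_{k-1}(t)}{\tau_k(t)}=s_+^{-\nu}\,\frac{1+x\,s_-/s_+}{1+x}+o(1).\tag{13}$$

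*Proof of Theorem 2. Lower bound.* Suppose $\tau_k(t)=0$ along a sequence with $k\le n$, $\nu>0$ non-integer and bounded, and $\limsup nt\le\theta$. We claim that
$$nt\to\theta,\qquad k/n\to1.\tag{14}$$
Pass to any subsequence on which $(\alpha t,kt)\to(u_0,v_0)$ and $k$ either is constant or tends to infinity. Note that $cv_0\le u_0\le c\theta<1$.

If $k$ is constant, dominated convergence in the loop integrals gives $m_s(t)\to\Gamma(s)(1-u_0)^{-s}$. By (6), $\tau_k(t)\to(1-u_0)^{-k\nu}$ uniformly on each circle $|\nu|=N+\frac12$ with $N$ an integer. By the maximum principle the convergence is also uniform inside the circle. This contradicts $\tau_k(t)=0$.

If $k\to\infty$, Proposition 3(i) and (11) force $(u_0,v_0)=(c\theta,\theta)$. This proves (14).

It follows that $\liminf nb_*(\nu)\ge\theta$ for fixed $\nu$. The same holds along any sequence $\nu_n\in(0,1)$, so Theorem 1(b) gives $\liminf nb_c\ge\theta$.

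*Upper bound.* Fix $\nu$ and the parity of $n$, which fixes the sign of $x_n$. Choose any $x<-1$ or $x>\varrho$, according to that sign. The quantity $|x_n(\theta'/n)|$ tends to $0$ for $\theta'<\theta$ and to $\infty$ for $\theta'>\theta$. So there are $t_n$ with $nt_n\to\theta$ and $x_n(t_n)=x$.

By (13), $\tau_{n-1}(t_n)$ and $\tau_n(t_n)$ eventually have opposite signs. Hence $b_*<t_n$. This proves (a) and the first assertion of (b).

*Refinement.* The function $\Phi$ increases with $t$, and the other factors in (12) are continuous in $(u,v)$. Thus $b_*<t_n$ shows that $\limsup|x_n(b_*)|$ is at most $1$ in the negative case and at most $\varrho$ in the positive case.

Choose $k\le n$ with $\tau_k(b_*)=0$. By (14), $k/n\to1$, so (9) gives
$$x_n(b_*)=(1+o(1))\,(-\varrho+o(1))^{n-k}\,x_k(b_*).$$
In particular $x_k(b_*)$ is bounded, and Proposition 3(ii) forces $x_k(b_*)\to-1$. Therefore $\liminf|x_n(b_*)|\ge1$. In the positive case $n-k$ must be odd, so $\liminf x_n(b_*)\ge\varrho$. ∎

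## V. Conclusion and outlook

For $n_B\ge0$ we have found the exact range in which Kumar's formulas for the quotient are probability densities. Below a threshold in $b$, Gindikin's restriction on the denominator disappears, and new biorthogonal ensembles fill all the gaps of $\mathcal G_n$. For each $n_B$ in a gap, the density takes negative values as soon as $b$ exceeds $b_*(n_B)$.

Two questions remain open. When $n_B$ is proportional to $n$, Theorem 1 still identifies $b_*$, but Theorem 2 gives only a lower bound on its size. For real and quaternion matrices, a substitute for the determinantal formula (3) would be needed.

## Appendix A: Simplicity of the first zero

Let $\nu$ be a non-integer and $z_0>0$. We first show that a nontrivial combination $g$ of $f_1,\dots,f_k$ vanishes at $z_0$ to order at most $k$. The argument is the classical integration by parts for semiclassical weights.

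Since $f_j(z)\sim z^{j-1-\nu}$ at infinity, $g$ is not identically zero. By (4),
$$g(z)=\int_0^\infty p(y)\,y^{\nu-k}(1+y)^\alpha e^{-zy}\,dy$$
for a polynomial $p\neq0$ of degree $d\le k-1$. For polynomials $q$ define
$$\mathcal L[q]=\int_0^\infty q(y)\,p(y)\,y^{\nu-k}(1+y)^\alpha e^{-z_0y}\,dy,$$
so that $\mathcal L[y^i]=(-1)^ig^{(i)}(z_0)$.

Suppose the zero has exact order $N\ge k+1$, and put $l=N-d-1\ge1$. The loop integral of the derivative of $p^2y^{\nu-k+l}(1+y)^{\alpha+1}e^{-z_0y}$ vanishes. This says that $\mathcal L[q]=0$ for
$$q=2p'y^l(1+y)+p\big[(\nu-k+l)y^{l-1}(1+y)+(\alpha+1)y^l-z_0y^l(1+y)\big].$$
The degree of $q$ is exactly $d+l+1=N$, and $\mathcal L$ annihilates all lower powers. Hence $g^{(N)}(z_0)=0$, a contradiction.

Now take $z_0=1/b_*$, and let $k$ be least with $W_k(z_0)=0$. Then $k\ge2$ and $W_{k-1}(z_0)\ne0$. We can therefore choose $g=f_k+\sum_{j<k}c_jf_j$ vanishing to order at least $k-1$ at $z_0$. Replacing $f_k$ by $g$ in the Wronskian gives
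$$0=W_k(z_0)=W_{k-1}(z_0)\,g^{(k-1)}(z_0).$$
So $g$ vanishes to order exactly $k$, and
$$W_k'(z_0)=W_{k-1}(z_0)\,g^{(k)}(z_0)\ne0.$$
By (5), the zero of $\tau_k$ at $b_*$ is simple.

## Appendix B: Asymptotics of the determinants

We prove Proposition 3. Write $\kappa=2i\sin\pi\nu$ and $\sigma_3=\operatorname{diag}(1,-1)$. Let $E_{ij}$ be the $2\times2$ matrix units, and let $[h]=\operatorname{diag}(h,1)$. All powers are principal.

**1. The contour.** On a circle with real center, $|s|^2$ and $|1+vs|^2$ are affine functions of $\operatorname{Re}s$. Hence $\operatorname{Re}\phi$ is a concave function of $\operatorname{Re}s$ there, and it is strictly concave if $u,v>0$.

Let $\phi_0$ be the limit of $\phi$. If $v_0=0$, it equals $\log s-(1-u_0)s$. In case (i), fix $s_0\in(-1/v_0,0)$ with $\operatorname{Re}\phi_0(s_0)>\max_{s>0}\phi_0(s)$. In case (ii), take $s_0=s_-$. Let $\mathcal C$ be the counterclockwise circle with diameter $[s_0,s_+]$.

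Take a small disk $U_+$ of fixed radius about $s_+$. In case (ii), also take such a disk $U_-$ about $s_-$. In $U_+$ define a conformal coordinate $\eta$ by
$$\eta^2/2=\phi(s_+)-\phi(s),\qquad \eta'(s_+)=\omega_+.$$
The curve $\eta\in i\mathbb R$ is tangent to $\mathcal C$. We bend $\mathcal C$ slightly so that it follows this curve in $U_+$. By concavity there is $\delta>0$ such that, eventually,
$$\operatorname{Re}\phi(s)\ge\phi(s_+)+\delta\quad\text{on }\mathcal C\text{ outside the disks}.\tag{B1}$$

**2. The Riemann–Hilbert problem.** Put $g(s)=(-s)^\nu(1+vs)^\alpha e^{-ks}$. Let $\mathcal H$ run from $+\infty$ to $s_+$ above the real axis, around $\mathcal C$, and back below the axis. Then
$$\hat g_j:=\frac1{2\pi i}\int_{\mathcal H}g(s)\,s^{-j-1}ds=\frac{\sin\pi\nu}{\pi}\,k^{j-\nu}m_{\nu-j}(t).$$
Let $\mathcal T_l=\det[\hat g_{i-j}]_{i,j=0}^{l-1}$. By (6) and the reflection formula,
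$$\mathcal T_l=\tau_l(t)\prod_{j=0}^{l-1}\frac{k^{-\nu}j!}{\Gamma(j+1-\nu)}.\tag{B2}$$

Following [13], we seek a $2\times2$ matrix $Y$, analytic off $\mathcal C\cup[s_+,\infty)$ and bounded on bounded sets, with
$$Y_+=Y_-(I+wE_{12}),\qquad Y=(I+O(1/s))\,s^{k\sigma_3}\quad(s\to\infty).$$
Here $w=s^{-k}g$ on $\mathcal C$, and $w=s^{-k}(g_--g_+)$ on the ray, which is oriented to the right.

A solution has determinant one and is unique. Its first column consists of polynomials, and its second of their Cauchy transforms against $w$. A null vector of $[\hat g_{i-j}]_{i,j=0}^{k-1}$ would give a polynomial of degree less than $k$ with transform $O(s^{-k-1})$. This pair could be added to the first row, contradicting uniqueness. Thus solvability implies $\mathcal T_k\ne0$.

The coefficients $y_i$ of the polynomial $Y_{21}$ satisfy $\sum_i\hat g_{j-i}y_i=-\delta_{j0}$ for $0\le j<k$. Hence
$$Y_{21}(0)=-\mathcal T_{k-1}/\mathcal T_k.\tag{B3}$$

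**3. Normalization.** Let $d(s)=(1-s_+/s)^\nu$ and $\rho=\kappa k^{-\nu-1/2}e^{k\phi(s_+)}$. Define
$$S=[\rho]^{-1}\,Y\,G\,d^{-\sigma_3}[\rho],$$
where
$$G=s^{-k\sigma_3}\ \text{ outside }\mathcal C,\qquad G=\begin{pmatrix}0&-g\\1/g&s^k\end{pmatrix}\ \text{ inside }\mathcal C.$$
Then $S\to I$ at infinity. On $(0,s_+)$ we have $g_-/g_+=d_+/d_-=e^{2\pi i\nu}$. Multiplying out, we find that $S$ has the jump $I+J_1E_{12}$ on $(0,\infty)$ and the jump $I+J_2E_{21}$ on $\mathcal C$, where
$$J_1=k^{\nu+1/2}s^{-\nu}|s-s_+|^{2\nu}e^{k(\phi(s)-\phi(s_+))},$$
$$J_2=\kappa k^{-\nu-1/2}(-s)^{-\nu}d^{-2}e^{-k(\phi(s)-\phi(s_+))}.$$
Inside $\mathcal C$ the product $gd$ is analytic, with value $s_+^\nu$ at $0$, while $s^kd\to0$ as $s\to0$. By (B3),
$$S_{22}(0)=s_+^\nu\,\mathcal T_{k-1}/\mathcal T_k.\tag{B4}$$

Outside the disks, $J_2$ is exponentially small by (B1). On $(0,\infty)$ the function $\phi$ is strictly concave and at most $\log s-(1-u)s$. So outside $U_+$, both $J_1$ and $J_1/s$ are exponentially small in $L^1\cap L^\infty$.

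**4. Local solution at $s_+$.** We use parabolic cylinder functions $D_\nu$, as in [14]. With $\pm$ the sign of $\operatorname{Im}\zeta$, put
$$p_\nu=\begin{cases}e^{\zeta^2/4}D_\nu(\zeta),&\operatorname{Re}\zeta>0,\\ e^{\pm i\pi\nu}e^{\zeta^2/4}D_\nu(-\zeta),&\operatorname{Re}\zeta<0,\end{cases}$$
$$q_\nu=\pm\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\,e^{\mp i\pi\nu/2}e^{-\zeta^2/4}D_{-\nu-1}(\mp i\zeta).$$
With $\gamma=\sqrt{2\pi}/(i\Gamma(\nu))$, define
$$Q(\zeta)=\begin{pmatrix}p_\nu&q_\nu\\ \gamma p_{\nu-1}&\gamma q_{\nu-1}\end{pmatrix}\zeta^{-\nu\sigma_3}.$$
Apply the connection formula [16]
$$D_\nu(\zeta)=\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\big[e^{i\pi\nu/2}D_{-\nu-1}(i\zeta)+e^{-i\pi\nu/2}D_{-\nu-1}(-i\zeta)\big]$$
at $\zeta$ and at $-\zeta$. It shows that the jumps of $Q$ on the real axis and on the upward imaginary axis are, respectively,
$$I+|\zeta|^{2\nu}e^{-\zeta^2/2}E_{12},\qquad I+\kappa e^{\pm i\pi\nu}\zeta^{-2\nu}e^{\zeta^2/2}E_{21}.$$
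For $|\arg\zeta|\le\pi/2$ we have $D_\nu(\zeta)=\zeta^\nu e^{-\zeta^2/4}(1+O(\zeta^{-2}))$. Hence $\det Q=1$, and
$$Q=I+\frac1\zeta\Big(\frac{i\Gamma(\nu+1)}{\sqrt{2\pi}}E_{12}+\gamma E_{21}\Big)+O(\zeta^{-2}).$$
This is uniform for bounded $\nu>0$, because $\Gamma(\nu)$ cancels in $\gamma q_{\nu-1}$.

The function $h=s^{-\nu}((s-s_+)/\eta)^{2\nu}$ is analytic and nonzero in $U_+$. The matrix
$$\Pi_+=[\sqrt k\,h]\;Q(\sqrt k\,\eta)\;[\sqrt k\,h]^{-1}$$
has exactly the jumps of $S$ in $U_+$, and $\Pi_+d^{\sigma_3}$ is bounded there. On $\partial U_+$,
$$\Pi_+=I+a_+E_{12}+O(k^{-1/2}),\qquad a_+=\frac{i\Gamma(\nu+1)}{\sqrt{2\pi}}\,\frac h\eta.$$
The function $a_+$ has a simple pole at $s_+$, with residue
$$r_+=\frac{i\Gamma(\nu+1)}{\sqrt{2\pi}}\,s_+^{-\nu}\omega_+^{-2\nu-1}.$$

**5. Local solution at $s_-$.** In case (ii), set
$$r_-=\frac{J_2(s_-)}{\sqrt{2\pi k}\,\omega_-}=\frac{(-1)^k\kappa\,e^{k\Phi}\,|s_-|^\nu}{\sqrt{2\pi}\,k^{\nu+1}\omega_-\ell^{2\nu}},\qquad a_-=\frac{r_-}{s-s_-}.$$
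The reflection formula gives $r_+r_-=\ell^2x_k(t)$, so $r_-$ is bounded. Let
$$\Pi_-=I+\frac{E_{21}}{2\pi i}\int\frac{J_2(y)\,dy}{y-s},$$
where the integral runs over an arc of $\mathcal C$ extending slightly beyond $U_-$. This matrix has the jump of $S$ in $U_-$.

The arc crosses the saddle $s_-$ vertically downward. Laplace's method therefore gives $\Pi_-=I+a_-E_{21}+o(1)$ on $\partial U_-$. The estimate is uniform where $\partial U_-$ meets the arc, since $J_2$ is analytic and exponentially small near those points.

In case (i) there is no disk $U_-$, and we set $r_-=0$.

**6. Matching.** Let $M$ be the rational matrix whose columns satisfy
$$M_1(s)=e_1+\frac{r_-M_2(s_-)}{s-s_-},\qquad M_2(s)=e_2+\frac{r_+M_1(s_+)}{s-s_+}.$$
In case (i) this means $M_1=e_1$. In case (ii) the linear system has determinant $1+x_k$, which stays away from zero. It gives $M_1(s_+)=(e_1+r_-e_2/\ell)/(1+x_k)$, and so
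$$M_{22}(0)=\frac{1+x_k\,s_-/s_+}{1+x_k}.\tag{B5}$$
By construction, $M(I-a_+E_{12})$ is analytic in $U_+$ and $M(I-a_-E_{21})$ is analytic in $U_-$. Hence $\det M=1$, and $M^{\pm1}$ are uniformly bounded outside the disks.

We now seek $S$ in the form
$$S=\begin{cases}RM(I-a_+E_{12})\Pi_+&\text{in }U_+,\\ RM(I-a_-E_{21})\Pi_-&\text{in }U_-,\\ RM&\text{elsewhere.}\end{cases}$$
The matrix $R$ must be analytic in the disks and tend to $I$ at infinity. By steps 3–5, its jumps are $I+o(1)$ in $L^1\cap L^\infty$. The contours converge, so their Cauchy operators are uniformly bounded on $L^2$. The singular integral equation for $R$ is therefore solved by a Neumann series for large $k$ [14]. The bound on $J_1/s$ shows that $R$ is continuous at $0$, with $R(0)=I+o(1)$.

Undoing the transformations gives a matrix $Y$ with no jump on $(0,s_+)$, bounded near $0$ and $s_+$. It solves the problem of step 2. Hence $\mathcal T_k\ne0$, and $\tau_k(t)\neq0$ by (B2). Finally, $k^{-\nu}\Gamma(k)/\Gamma(k-\nu)\to1$, so (B2), (B4) and (B5) yield (13). ∎
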